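# Exact Local Convergence Rates of Unrestarted Conjugate Gradient Methods with Exact or Summably Inexact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic rate of individual runs of nonlinear conjugate gradient methods that are never restarted. On a strictly convex quadratic, the Dai–Yuan method with a constant relative line search error conserves a rational function, whatever the initial descent direction. The rate is given by the Green function of the set where this rational function is negative. The formula extends to runs converging to a nondegenerate minimizer with Hölder continuous Hessian. It covers five Fletcher–Reeves-type methods with summable line search errors, including the two methods of Liu, Ma and Yin, and three Polak–Ribière-type methods with exact line search. Finally, consider exact line search on a $C^3$ function of $n$ variables with generic second and third derivatives at the minimizer, started at a small distance $\varepsilon$ in a generic direction. Convergence is then linear and not superlinear. The convergence factor has order $\varepsilon^{2/n}$ for the first group ($n\ge2$), but stays bounded away from zero for the second ($n\ge3$).

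## 1. Introduction

We consider the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $f$ is smooth with gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method (CGM) generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$

The standard start is $d_1=-g_1$. The step length commonly satisfies the strong Wolfe conditions, which for $0<\delta<\sigma<1$ read

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |r_k|\le\sigma,\qquad r_k:=\frac{g_{k+1}^Td_k}{-g_k^Td_k}.\tag{3}$$

Thus $r_k$ is the relative error of the line search. The classical parameters [2] form two groups. The first contains

$$\beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{CD}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k},\qquad \beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}.$$

Replacing the numerators by $g_{k+1}^T(g_{k+1}-g_k)$ gives the second group: PRP, LS and HS, respectively. Liu, Ma and Yin [1] enlarged the first group by inserting the ratio $r_k$ into the parameter. Their formulas can be written as

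$$\beta_{k+1}^{LMYCD1}=(1-|r_k|)\beta_{k+1}^{DY},\qquad \beta_{k+1}^{LMYCD2}=(1-|r_k|)\beta_{k+1}^{FR}.\tag{4}$$

They proved $\liminf\|g_k\|=0$ without restarts and assessed speed by experiment. We ask how fast such unrestarted runs actually converge.

With periodic restarts, the classical methods converge $n$-step quadratically [4], even with sufficiently small line search errors [5]. Without restarts the situation is different. Crowder and Wolfe [6] gave a quadratic on which a nonstandard first direction leads to linear convergence. Powell [7] showed that on a quadratic the HS recurrence either terminates or converges only linearly. He also gave a planar example in which FR is arbitrarily slow [8]. More recently, Das Gupta et al. [9] obtained worst-case bounds for FR and PRP on strongly convex functions. These results do not identify the rate of a general run, or show that a rate exists. For steepest descent on quadratics, the corresponding asymptotic theory is due to Akaike [10].

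We prove three results.

1. On a strictly convex quadratic, the DY method with constant $r_k$ and any initial descent direction has a rate given explicitly by the initial data (Theorem 1).
2. At a nondegenerate minimizer with Hölder continuous Hessian, every convergent infinite run has a rate given by the same formula. Here the first group must have summable errors $r_k$, and the second must use exact line search. For FR and DY, summable deviations of $r_k$ from a constant are also allowed (Theorem 2).
3. For generic $C^3$ data, exact line search and a standard start near the minimizer, the rate is linear and not superlinear. As the start approaches the minimizer, the convergence factor of the first group tends to zero ($n\ge2$), while that of the second does not ($n\ge3$) (Theorem 3).

The tools have antecedents elsewhere. Invariants of the form $H^2-PQ$ are classical for the Neumann system [11], its discretizations and ellipsoidal billiards [12, 13]. Green functions of several intervals are standard in polynomial asymptotics [14] and in estimates for Krylov methods [15]. Greenbaum [16] related perturbed linear CG to exact CG with eigenvalues spread over small intervals. Here the intervals are computed exactly, need not be small, and bound the error from both sides.

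Section 2 derives the conservation law, Section 3 proves the three theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Methods and Conservation Properties

All eight methods are instances of the following scheme.

**Algorithm 1** (unrestarted CGM).

- **Initialization.** Choose $\sigma\in(0,1)$, a point $x_1$ and a descent direction $d_1$. Set $k=1$.
- **Step 1.** Choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies $f(x_{k+1})\le f(x_k)$ and $|r_k|\le\sigma$.
- **Step 2.** Terminate if $g_{k+1}=0$.
- **Step 3.** Form $d_{k+1}$ by (2), increase $k$ by one and return to Step 1.

Strong Wolfe steps are admissible. So is *exact line search*, meaning the smallest $\alpha_k>0$ with $r_k=0$. We consider runs in which every $d_k$ is a descent direction. This is automatic for DY and under exact line search.

Put $u_k=d_k/(-g_k^Td_k)$ and $a_k=-\alpha_kg_k^Td_k$. Then

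$$x_{k+1}=x_k+a_ku_k,\qquad g_k^Tu_k=-1,\qquad g_{k+1}^Tu_k=r_k.$$

If $g_{k+1}\ne0$, define

$$b_k=\frac{1+r_k}{\|g_{k+1}\|^2},\qquad \bar u_{k+1}=u_k-b_kg_{k+1},\qquad \theta_k=\frac{\beta_{k+1}}{\beta_{k+1}^{DY}}.$$

We have $g_{k+1}^T\bar u_{k+1}=-1$ and $\beta_{k+1}^{DY}d_k=u_k/b_k$. Direct computation gives

$$\|\bar u_{k+1}\|^2=\|u_k\|^2+(1-r_k)b_k,\qquad u_{k+1}=\frac{\bar u_{k+1}+(\theta_k-1)u_k}{1-(\theta_k-1)r_k}.\tag{5}$$

In particular, $u_{k+1}=\bar u_{k+1}$ for DY. In general,

$$\|u_{k+1}-\bar u_{k+1}\|\le4|\theta_k-1|\,\|\bar u_{k+1}\|\qquad\text{if }|\theta_k-1|\le\tfrac12.\tag{6}$$

### 2.1. A Conserved Rational Function

Let $A$ be symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_m$. Fix $r\in(-1,1)$ and set

$$s=\frac{1-r}2,\qquad R_z=(A-zI)^{-1},\qquad \pi(z)=\prod_{j=1}^m(z-\lambda_j).$$

For vectors $g,u$, define the following rational functions of $z$:

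$$P=g^TR_zg,\qquad H=z\,g^TR_zu-s,\qquad Q=z\,u^TAR_zu,\qquad \Delta[g,u]=H^2-PQ.\tag{7}$$

Note that $\Delta[tg,u/t]=\Delta[g,u]$ for $t\neq0$.

**Lemma 1.** *Each of the following operations preserves $\Delta$.*

*(i) If $g^Tu=-1$ and $a=(1+r)/(u^TAu)$, replacing $g$ by $g+aAu$ maps $(P,H,Q)$ to*
$$(P+2aH+a^2Q,\ H+aQ,\ Q).$$

*(ii) If $g\ne0$, $g^Tu=r$ and $b=(1+r)/\|g\|^2$, replacing $u$ by $u-bg$ maps $(P,H,Q)$ to*
$$(P,\ H-bzP,\ Q-2bzH+b^2z^2P).$$

*Proof.* The formulas for $H$ are immediate. For the others, use $AR_z=I+zR_z$. In (i), the new $P$ is

$$P+2a(H+s-1)+a^2(u^TAu+Q),$$

and $a\,u^TAu=2(1-s)$. In (ii), the new $Q$ is

$$Q-2bz(H+s+r)+b^2z(\|g\|^2+zP),$$

and $b\|g\|^2=2(s+r)$. This proves the stated maps. Expanding shows that both preserve $H^2-PQ$. □

**Lemma 2.** *Suppose that $g^Tu=-1$. Then $D=\pi^2\Delta[g,u]$ is a polynomial of degree $2m$ with leading coefficient $(1-s)^2$, and all its zeros are real and positive. Hence*

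$$E=\overline{\{z\in\mathbb R\mid D(z)<0\}}\tag{8}$$

*is a union of at most $m$ nondegenerate compact intervals in $(0,\infty)$. It is empty if and only if $r=0$ and $\Delta\equiv1/4$. If $m=n$, all poles of $\Delta$ are simple.*

*Proof.* We have $\Delta(\infty)=(1-s)^2$ and $\Delta(0)=s^2$. For $z<0$ we have $P>0>Q$, so $\Delta>0$. Let $g_{(j)},u_{(j)}$ be the projections onto the eigenspace of $\lambda_j$. Then

$$D(\lambda_j)=\lambda_j^2\pi'(\lambda_j)^2\left((g_{(j)}^Tu_{(j)})^2-\|g_{(j)}\|^2\|u_{(j)}\|^2\right)\le0,\tag{9}$$

with equality if $\lambda_j$ is simple. This proves the last assertion.

Suppose first that every $g_{(j)}$ is nonzero. Then $P$ has a zero $\gamma_j\in(\lambda_j,\lambda_{j+1})$, at which $D\ge0$. Thus $D$ alternates weakly in sign at the $2m+1$ points

$$0<\lambda_1<\gamma_1<\dots<\gamma_{m-1}<\lambda_m<\Lambda,$$

where $\Lambda$ is large. Adding a small multiple of an interpolating polynomial of degree at most $2m$ makes the alternation strict and gives $2m$ real zeros. Letting the multiple tend to zero shows that all zeros of $D$ are real. A general pair $(g,u)$ is handled by approximation, since the leading coefficient is fixed.

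A simple pole of $\Delta$ produces negative values, and by (9) so does a double pole. Therefore $E=\emptyset$ forces $\Delta$ to be constant. Comparing $\Delta(0)$ with $\Delta(\infty)$ gives $s=1/2$. The converse is clear. □

### 2.2. The Convergence Factor

For nonempty $E$, let $G_E(z,\gamma)$ be the Green function of $\Omega=\overline{\mathbb C}\setminus E$ with pole at $\gamma$. We use the following standard facts [17].

The Green function is symmetric and positive on $\Omega$. It is harmonic apart from its logarithmic pole, extends continuously by zero to $E$, and decreases when $E$ is enlarged. A bounded harmonic function on $\Omega$ vanishes identically if its boundary limits vanish outside a finite set.

Define

$$\rho(E)=e^{-2G_E(0,\infty)},\qquad K(E)=\exp\Big((2m-2)\max_{\lambda_1\le\gamma\le\lambda_m}G_E(\gamma,0)\Big).\tag{10}$$

Then $0<\rho(E)<1$ and $1\le K(E)<\infty$. We also put $\rho(\emptyset)=0$.

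The factor can be computed by quadrature [14]. If $E$ has $l$ components with endpoints $e_1<\dots<e_{2l}$, then

$$G_E(0,\infty)=\int_0^{e_1}\frac{|q(t)|\,dt}{\sqrt{\prod_i|t-e_i|}}.\tag{11}$$

Here $q$ is the monic polynomial of degree $l-1$ for which $q(t)/\sqrt{\prod_i|t-e_i|}$ integrates to zero over every bounded gap. For one interval,

$$\rho([e_1,e_2])=\left(\frac{\sqrt{e_2}-\sqrt{e_1}}{\sqrt{e_2}+\sqrt{e_1}}\right)^2.\tag{12}$$

## 3. Convergence Results

The following assumptions will be used.

**(H1)** The function $f$ is $C^2$ near $x^*$, $g(x^*)=0$, and $A=\nabla^2f(x^*)$ is positive definite with $m$ distinct eigenvalues. For some $\nu\in(0,1]$,
$$\|\nabla^2f(x)-A\|=O(\|x-x^*\|^\nu).$$

**(H2)** One of the following holds.

- (a) The method is FR or DY, and $\sum_k|r_k-r|<\infty$ for some $r\in[-\sigma,\sigma]$.
- (b) The method is CD, LMYCD1 or LMYCD2, and $\sum_k|r_k|<\infty$.
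- (c) The method is PRP, LS or HS, and the line search is exact.

In cases (b) and (c) we set $r=0$. Throughout, write

$$f_k=f(x_k)-f(x^*),\qquad \Delta_k=\Delta[g_k,u_k].$$

In the proofs we take $x^*=0$ and $f(x^*)=0$.

### 3.1. Quadratic Functions

**Theorem 1.** *Let $f$ be a strictly convex quadratic. Apply the DY method from any $x_1\ne x^*$ and any descent direction, with $r_k=r\in(-1,1)$ for all $k$. Then $\Delta_k=\Delta_1$ throughout the run. Let $E$ be the associated set (8).*

*(i) If $E$ is empty, the method terminates within $m$ steps.*

*(ii) Otherwise it never terminates, and for all $k,N\ge1$,*

$$K(E)^{-1}\rho(E)^N\le\frac{f_{k+N}}{f_k}\le K(E)\rho(E)^N.\tag{13}$$

*Proof.* One iteration consists of the two operations in Lemma 1, so $\Delta=\Delta_1$ is conserved. If $g_{k+1}=0$, Lemma 1(i) gives $\Delta=\Delta[0,u_k]=s^2$, so $E$ is empty.

Now suppose that $g_1,\dots,g_{N+1}$ are nonzero. Let $P_k,H_k,Q_k$ be the functions (7) for $(g_k,u_k)$. The polynomial $p_k=\pi P_k$ has degree $m-1$. Its zeros lie in $[\lambda_1,\lambda_m]$, because $P_k$ has nonzero imaginary part off the real axis and constant sign on each side of that interval.

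Let $\xi_1\le\dots\le\xi_{2m}$ be the zeros of $D$. Define

$$S(z)=(1-s)\prod_{j=1}^m\sqrt{(z-\xi_{2j-1})(z-\xi_{2j})},\qquad W=S/\pi,$$

where each square root is asymptotic to $z$ at infinity. Then $S$ is holomorphic on $\mathbb C\setminus E$ and has purely imaginary boundary values on $E$. Also $W^2=\Delta$ and $W(\infty)=1-s$. Since $\Delta>0$ on $(-\infty,0]$, we have $W(0)=s$.

Set

$$J_k^\pm=H_k\pm W,\qquad \mu_k^\pm=1+a_kJ_k^\pm/P_k.$$

Since $J_k^+J_k^-=P_kQ_k$ and $J_k^++J_k^-=2H_k$, Lemma 1(i) yields

$$\mu_k^+\mu_k^-=\frac{P_{k+1}}{P_k},\qquad (P_k+a_kJ_k^\pm)(J_k^\pm+a_kQ_k)=P_{k+1}J_k^\pm.\tag{14}$$

The two parts of Lemma 1 also give $J_{k+1}^\pm=J_k^\pm+a_kQ_k-b_kzP_{k+1}$. Consequently, the functions

$$\Phi_k^\pm=p_1\prod_{i<k}\mu_i^\pm,\qquad \Psi_k^\pm=\Phi_k^\pm J_k^\pm/P_k$$

satisfy

$$\Phi_{k+1}^\pm=\Phi_k^\pm+a_k\Psi_k^\pm,\qquad \Psi_{k+1}^\pm=\Psi_k^\pm-b_kz\Phi_{k+1}^\pm.$$

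Their initial values are $p_1$ and $\pi H_1\pm S$. Thus there are real polynomials $X,Y$ with $\Phi_{N+1}^\pm=X\pm YS$. By (14),

$$(X+YS)(X-YS)=p_1p_{N+1}.\tag{15}$$

The degree of the right-hand side is $2m-2$, regardless of $N$.

At infinity, $J_k^+\to2(1-s)$ and $P_k\sim-\|g_k\|^2/z$. Hence $\mu_k^+$ has a simple pole there, and by (14) $\mu_k^-$ has a simple zero. At the origin, $J_k^+=0$ and $P_k=2f_k$, so

$$\mu_k^+(0)=1,\qquad \mu_k^-(0)=f_{k+1}/f_k.\tag{16}$$

(i) If $E$ is empty, then $S=\pi/2$. Both factors in (15) are polynomials, and the first has degree $m-1+N$. Therefore $N\le m-1$, which means that the method terminates within $m$ steps.

(ii) Let $E$ be nonempty and put $B=(X-YS)/(X+YS)$. This function is meromorphic on $\Omega$, with a zero of order $2N$ at infinity. By (15), its other zeros and poles $\gamma$ lie in $[\lambda_1,\lambda_m]$, and their signed orders satisfy $\sum|n_\gamma|\le2m-2$.

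The boundary values of $B$ have modulus one, except possibly at finitely many points. At such a point $z_0$, on either side of the cut, $B$ is asymptotic to a nonzero constant times an integer or half-integer power of $z-z_0$. The exponent is zero because $z_0$ is not isolated in $E$. Hence $\log|B|$ is bounded near $E$, and Section 2.2 gives

$$\log|B(z)|=-2NG_E(z,\infty)-\sum_\gamma n_\gamma G_E(z,\gamma).$$

By (16), $B(0)=f_{N+1}/f_1$. This proves (13) for $k=1$. Since $\Delta$ is conserved, the argument applies from every $k$. □

### 3.2. General Functions

Assume (H1) and fix a sufficiently small ball $\mathcal B$ about $x^*$. Below, $c$ and $C$ denote positive constants depending only on $f$ and $\sigma$, unless stated otherwise. The symbol $\asymp$ means equality up to such constants. On $\mathcal B$, the Hessian is uniformly positive definite and $f(x)\asymp\|x\|^2\asymp\|g(x)\|^2$. Put

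$$M_k=\|g_k\|\|u_k\|\ge1,\qquad h_k=f_k^{\nu/2},\qquad \eta_k=h_k+|r_k-r|.$$

For a step inside $\mathcal B$, let $A_k$ be the mean Hessian on $[x_k,x_{k+1}]$. Then

$$g_{k+1}=g_k+a_kA_ku_k,\qquad a_k=\frac{1+r_k}{u_k^TA_ku_k}\asymp\frac1{\|u_k\|^2},\qquad \|A_k-A\|\le Ch_k.\tag{17}$$

Taylor's formula gives

$$2(f_k-f_{k+1})=a_k\big(1-r_k+O(h_k)\big).\tag{18}$$

Because $\mathcal B$ is small, it follows that

$$f_{k+1}\le(1-c/M_k^2)f_k.\tag{19}$$

We first bound $M_k$. The quantity used below is modeled on the error identities of Hestenes and Stiefel [3].

**Lemma 3.** *Suppose that $x_k\in\mathcal B$ and $|\theta_k-1|\le1/2$ for $k\ge l$. Then, for as long as the run continues,*

$$M_k^2\le CM_l^2\exp\Big(C\sum_{j=l}^{k-1}\big(|r_j-r|+|\theta_j-1|\big)\Big).$$

*Proof.* Define

$$V(x,u)=2f(x)\|u\|^2+(1-r)x^Tu+C_0.$$

If $g(x)^Tu=-1$ and $M=\|g(x)\|\|u\|$, the first term is comparable to $M^2$ and the second is $O(M)$. For large $C_0$ we therefore have $V\asymp M^2$. By (5),

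$$\begin{aligned}V(x_{k+1},\bar u_{k+1})-V(x_k,u_k)={}&\|u_k\|^2\big[(1-r)a_k-2(f_k-f_{k+1})\big]\\&+b_k\big[2(1-r_k)f_{k+1}-(1-r)x_{k+1}^Tg_{k+1}\big].\end{aligned}$$

The first term is $O(\eta_k)$ by (17) and (18). So is the second, since $b_kf_{k+1}\le C$ and $x_{k+1}^Tg_{k+1}=2f_{k+1}(1+O(h_k))$. Writing $V_k=V(x_k,u_k)$ and using (6), we obtain

$$V_{k+1}\le(1+C|\theta_k-1|)(V_k+C\eta_k).$$

By (19) and concavity of $t^{\nu/2}$, we have $h_k\le CV_k(h_k-h_{k+1})$. As $V_k\ge c$, it follows that

$$V_{k+1}\le V_k\exp\big(C(|\theta_k-1|+|r_k-r|+h_k-h_{k+1})\big).$$

Multiplying these inequalities proves the lemma, since the terms $h_k-h_{k+1}$ telescope. □

All functions $\Delta_k$ belong to the finite-dimensional space $\{q/\pi^2\mid\deg q\le2m\}$. We give this space the maximum norm on $[-2,-1]$.

**Lemma 4.** *Suppose that $x_k,x_{k+1}\in\mathcal B$ and $M_k\le M$. With $C$ now also depending on $M$,*

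$$\|\Delta_k-s^2\|\le C\big(\|g_{k+1}\|/\|g_k\|+\eta_k\big).\tag{20}$$

*If, in addition, $g_{k+1}\ne0$ and $|\theta_k-1|\le1/2$, then*

$$\|\Delta_{k+1}-\Delta_k\|\le C\big(\eta_k+|\theta_k-1|\big).\tag{21}$$

*Proof.* Let $\tilde\Delta$ denote (7) formed with $(A_k,r_k)$ instead of $(A,r)$. By (17) and Lemma 1,

$$\tilde\Delta[g_k,u_k]=\tilde\Delta[g_{k+1},u_k]=\tilde\Delta[g_{k+1},\bar u_{k+1}],$$

where the last equality requires $g_{k+1}\neq0$. Since $\|g_{k+1}\|\le C\|g_k\|$, each of these pairs has $\|g\|\|u\|\le C$. For such pairs, $|\tilde\Delta-\Delta|\le C\eta_k$ on $[-2,-1]$.

Now (20) follows from $\|\Delta[g_{k+1},u_k]-s^2\|\le C\|g_{k+1}\|\|u_k\|$. Estimate (21) follows on replacing $\bar u_{k+1}$ by $u_{k+1}$ and using (6). □

For the second group, $\theta_k$ need not approach one. The next lemma shows that it does so once $\Delta_k$ is sufficiently far from the constant $1/4$. The bound on $M_k$ is the classical estimate of Polak and Ribière [18].

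**Lemma 5.** *Assume (H2)(c). Suppose that $g_l^Td_l=-\|g_l\|^2$ and $x_k\in\mathcal B$ for $k\ge l$. Then, for $k>l$ and whenever the quantities are defined,*

$$M_k\le C,\qquad |\theta_k-1|\le Ch_{k-1}\|g_k\|^2/\|g_{k+1}\|^2.\tag{22}$$

*Moreover, there is $c_0>0$ with the following property. If $k>l$, $0<\tau\le1$, $\|\Delta_k-1/4\|\ge2\tau$ and $h_{k-1}\le c_0\tau^3$, then the run is infinite and*

$$\sum_{j\ge k}\|\Delta_{j+1}-\Delta_j\|\le Ch_{k-1}/\tau^2\le\tau.\tag{23}$$

*Proof.* Exact line search gives $g_k^Td_k=-\|g_k\|^2$. The three formulas therefore coincide, and

$$\beta_k=\frac{g_k^TA_{k-1}d_{k-1}}{d_{k-1}^TA_{k-1}d_{k-1}}.\tag{24}$$

Thus $\|\beta_kd_{k-1}\|\le C\|g_k\|$, $M_k\le C$ and $d_k^TA_{k-1}d_{k-1}=0$. It follows that

$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\alpha_k\beta_k\,d_k^T(A_k-A_{k-1})d_{k-1}.$$

Since $\|\alpha_kd_k\|\le C\|g_k\|$ and $\theta_k-1=-g_{k+1}^Tg_k/\|g_{k+1}\|^2$, this proves (22). By (19), we also have $\sum_{j\ge k}h_{j-1}\le Ch_{k-1}$.

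Suppose that $\|\Delta_j-1/4\|\ge\tau$ for some $j\ge k$. For small $c_0$, (20) gives $\|g_{j+1}\|\ge c\tau\|g_j\|$. Then (22) gives $|\theta_j-1|\le Ch_{j-1}/\tau^2\le1/2$, and (21) yields

$$\|\Delta_{j+1}-\Delta_j\|\le Ch_{j-1}/\tau^2.$$

For small $c_0$, these bounds sum to at most $\tau$. By induction, $\|\Delta_j-1/4\|\ge\tau$ for every $j\ge k$, and (23) follows. □

**Theorem 2.** *Suppose that (H1)–(H2) hold and that Algorithm 1 generates an infinite sequence converging to $x^*$. Then $\Delta_k$ converges to a function $\Delta_\infty$ of the kind described in Lemma 2. If $E$ is its set (8), then*

$$\lim_{k\to\infty}f_k^{1/k}=\rho(E)<1.\tag{25}$$

*More precisely:*

*(i) If $E$ is empty, then $f_{k+m}/f_k\to0$.*

*(ii) If $E$ is nonempty, then for every fixed $N\ge1$, all limit points of $f_{k+N}/f_k$ lie in $[K(E)^{-1}\rho(E)^N,\,K(E)\rho(E)^N]$.*

*Proof.* We first show that $M_k$ is bounded and that $\Delta_k$ converges.

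In cases (a) and (b), put $t_k=-g_k^Td_k/\|g_k\|^2$. The values of $\theta_k$ are as follows.

| DY | CD | LMYCD1 | FR | LMYCD2 |
|---|---|---|---|---|
| $1$ | $1+r_k$ | $1-\lvert r_k\rvert$ | $(1+r_k)t_k$ | $(1-\lvert r_k\rvert)(1+r_k)t_k$ |

For the last two methods, $t_{k+1}=1-r_k't_k$, with $r_k'=r_k$ and $r_k'=(1-|r_k|)r_k$, respectively. Setting $t=1/(1+r)$, we find

$$|t_{k+1}-t|\le\sigma|t_k-t|+t|r_k'-r|.$$

Thus $\sum|t_k-t|<\infty$. Hence $\sum|\theta_k-1|<\infty$ for all five methods, and Lemma 3 bounds $M_k$. By (19), $h_k$ is summable. Then (21) shows that $\Delta_k$ converges.

In case (c), Lemma 5 applies for large $l$ and bounds $M_k$. If $\Delta_k$ does not tend to $1/4$, the hypothesis of (23) holds for some fixed $\tau$ at a sufficiently late index. So $\Delta_k$ converges in either event.

The normalized pairs $(g_k/\|g_k\|,\|g_k\|u_k)$ are bounded. Take any subsequence along which they converge, say to $(g^{(0)},u^{(0)})$. Then

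$$(g^{(0)})^Tu^{(0)}=-1,\qquad \Delta[g^{(0)},u^{(0)}]=\Delta_\infty.$$

Let $(g^{(j)},u^{(j)})$ be the run of Theorem 1 on $\frac12x^TAx$ from this pair. We claim that, along the subsequence,

$$g_{k+j}/\|g_k\|\to g^{(j)},\qquad \|g_k\|u_{k+j}\to u^{(j)}.$$

The first limit is asserted up to and including termination of the quadratic run, and the second before termination.

Indeed, if both limits hold for $j$, then (17) gives the first for $j+1$. If $g^{(j+1)}\neq0$, then $\theta_{k+j}\to1$; in case (c) this follows from (22). Formula (5) then gives the second limit for $j+1$.

We also have $2f_k/(g_k^TA^{-1}g_k)\to1$. If $E$ is empty, Theorem 1(i) gives $f_{k+j}/f_k\to0$ along the subsequence for some $j\le m$. By monotonicity, the same holds for $j=m$. If $E$ is nonempty, (13) bounds the limit of $f_{k+N}/f_k$. Every subsequence of indices has a further subsequence of this kind, so (i) and (ii) follow.

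In case (i), $f_k^{1/k}\to0$. In case (ii), summing logarithms over blocks of length $N$ gives

$$\limsup_{k\to\infty}\left|\frac{\log f_k}{k}-\log\rho(E)\right|\le\frac{\log K(E)}N.$$

Letting $N\to\infty$ proves (25). □

### 3.3. The Standard Start Near a Minimizer

We now decide which alternative occurs for generic data. Let $n\ge2$, let $A$ have $n$ distinct eigenvalues, and use coordinates in which $A$ is diagonal. Fix a vector $v$ with no zero coordinate. Assume that $f$ is $C^3$ near $x^*$, so that $\nu=1$, and put $T=\nabla^3f(x^*)$.

We use exact line search with

$$x_1=x^*+\varepsilon v,\qquad d_1=-g_1.\tag{26}$$

The methods within each group then coincide. For small $\varepsilon$, the iterates stay in a component of a sublevel set contained in $\mathcal B$.

On $\frac12y^TAy$, the standard run from $v$ takes exactly $n$ steps. Denote its iterates, gradients, directions and parameters by $y_k,g_k^0,d_k^0,\alpha_k^0,\beta_k^0$. Put $\hat u=d_n^0/\|g_n^0\|^2$.

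**Lemma 6.** *The vector $\hat u$ has no zero coordinate. For each group, there is a surjective linear map $T\mapsto w$ from symmetric three-tensors onto $\hat u^\perp$, depending only on $A$ and $v$, such that*

$$\varepsilon u_n\to\hat u,\qquad g_{n+1}=\varepsilon^2w+o(\varepsilon^2)\qquad(\varepsilon\to0).\tag{27}$$

*Proof.* By conjugacy, $\hat u^TAq(A)g_1^0=0$ for every polynomial $q$ of degree at most $n-2$. If one coordinate of $\hat u$ vanished, we could choose $q$ so that $q(A)g_1^0$ agrees with $\hat u$ in all other coordinates. This would give $\hat u^TA\hat u=0$, a contradiction.

After the scaling $x=\varepsilon y$, the run is that for the gradient field

$$g(\varepsilon y)/\varepsilon=\int_0^1\nabla^2f(t\varepsilon y)y\,dt.$$

This field is jointly $C^1$ in $(\varepsilon,y)$. At $\varepsilon=0$ it equals $Ay$ and has $\varepsilon$-derivative $\frac12T[y,y]$. By the implicit function theorem, the first $n$ scaled steps are $C^1$ in $\varepsilon$. Their derivatives at zero, which we denote by dots, are linear in the vectors $T[y_k,y_k]$. Since $y_{n+1}=0$, we obtain (27) with $w=A\dot y_{n+1}$. Exact line search gives $w\perp\hat u$.

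The vectors $y_k=-\sum_{j=k}^n\alpha_j^0d_j^0$, $1\le k\le n$, form a basis. Let $\ell$ be the linear form that equals one at $y_n$ and vanishes at the other basis vectors. For $q\perp d_{n-1}^0$, take $T$ to be the third derivative of

$$\ell(y)^2q^Ty-\tfrac23\ell(y)^3q^Ty_n.$$

The gradient of this cubic vanishes at $y_1,\dots,y_{n-1}$ and equals $q$ at $y_n$. Hence $\dot y_n=0$ and

$$\dot d_n=-q+\dot\beta_n(q)d_{n-1}^0,\qquad w=A(\alpha_n^0\dot d_n+\dot\alpha_nd_n^0).$$

Here $\dot\beta_n$ is linear in $q$. For both groups $\dot\beta_n(g_n^0)=2\beta_n^0$, since $g_n^0\perp g_{n-1}^0$.

If $w=0$, then $\dot d_n=t(-g_n^0+\beta_n^0d_{n-1}^0)$ for some $t$. Components orthogonal to $d_{n-1}^0$ give $q=tg_n^0$. The parallel components then give $2t\beta_n^0=t\beta_n^0$. Since $\beta_n^0>0$, we get $q=0$. Thus $q\mapsto w$ is injective between spaces of dimension $n-1$, and hence onto. □

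**Theorem 3.** *Fix $A$ and $v$ as above. There is a nonzero polynomial $\Pi$ on the space of symmetric three-tensors with the following property. Let $f$ be $C^3$ near $x^*$, with*

$$g(x^*)=0,\qquad \nabla^2f(x^*)=A,\qquad \Pi(\nabla^3f(x^*))\ne0.$$

*Then there are $c,C,\varepsilon_0>0$, depending on $f$ and $v$, such that the following holds for $0<\varepsilon<\varepsilon_0$, with the start (26) and exact line search.*

*(i) The FR, CD, DY, LMYCD1 and LMYCD2 runs are infinite, converge to $x^*$, and satisfy*

$$c\,\varepsilon^{2/n}\le\lim_{k\to\infty}f_k^{1/k}\le C\varepsilon^{2/n}.$$

*(ii) If $n\ge3$, the PRP, LS and HS runs are infinite, converge to $x^*$, and satisfy*

$$c\le\lim_{k\to\infty}f_k^{1/k}<1.$$

*Proof.* (i) Require every coordinate of $w$ to be nonzero. By Lemma 6, this excludes only the zeros of a nonzero polynomial in $T$.

By (5) and (27), $M_{n+1}\to1$. Lemma 3 therefore bounds $M_k$, $k\ge n+1$, uniformly in $\varepsilon$. Then (19) gives $\sum_{k\ge n+1}h_k=O(\varepsilon^2)$. By Lemma 1(ii),

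$$\Delta_{n+1}=\Delta[g_{n+1},u_n]=\tfrac14-\varepsilon z\,w^TR_z\hat u+o(\varepsilon).$$

By (21), the total subsequent change is $O(\varepsilon^2)$. In particular, $\|\Delta_k-1/4\|\ge c\varepsilon$ for $k\ge n+1$, so (20) excludes termination. The run converges by (19), and Theorem 2 applies.

The limit $\Delta_\infty$ has simple poles and equals $1/4$ at infinity. Therefore

$$\Delta_\infty(z)=\frac14+\sum_{j=1}^n\frac{I_j}{z-\lambda_j},\qquad I_j=\varepsilon\lambda_jw_j\hat u_j+o(\varepsilon).$$

Its $n$ zeros are $\lambda_j-4I_j(1+o(1))$. Thus $E$ consists of $n$ intervals $E_j$, each having $\lambda_j$ as an endpoint and length of order $\varepsilon$.

The Green function of one such interval satisfies $G_{E_j}(z,\infty)=\log(1/\varepsilon)+O(1)$ at $z=0$ and on the other intervals. The function

$$\frac1n\sum_{j=1}^nG_{E_j}(z,\infty)-G_E(z,\infty)$$

is harmonic on $\Omega$, including at infinity. Its boundary values are $\frac{n-1}n\log(1/\varepsilon)+O(1)$. The maximum principle gives

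$$G_E(0,\infty)=\frac1n\log(1/\varepsilon)+O(1).$$

Together with (10) and (25), this proves (i).

(ii) Let $w\ne0$ now be the vector belonging to the second group. By (24) and (27),

$$\Delta_{n+1}\to\Delta^0:=\Delta\left[w,\frac{-w+t\hat u}{\|w\|^2}\right],\qquad t=\frac{w^TA\hat u}{\hat u^TA\hat u}.$$

For $r=0$, the derivative of $\Delta[g,u]$ at $z=0$ is $-g^TA^{-1}u-\|u\|^2g^TA^{-1}g$. Using $w\perp\hat u$, we obtain

$$-\|w\|^4(\Delta^0)'(0)=t\left(\|w\|^2w^TA^{-1}\hat u+t\|\hat u\|^2w^TA^{-1}w\right).\tag{28}$$

For $n\ge3$, the vectors $A^{-1}\hat u,\hat u,A\hat u$ are independent, because the eigenvalues are distinct and $\hat u$ has no zero coordinate. Choosing $w$ orthogonal to the first two, but not the third, makes (28) positive. By Lemma 6, its right-hand side is therefore a nonzero polynomial in $T$.

Require this polynomial not to vanish. Then $w\ne0$ and $\Delta^0\not\equiv1/4$. Since $h_n=O(\varepsilon)$, Lemma 5 applies at $k=n+1$ with a fixed $\tau$. The run is infinite and converges by (19). By (23), $\Delta_\infty\to\Delta^0$ as $\varepsilon\to0$.

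By Lemma 2, $\Delta^0$ is negative on some nondegenerate compact interval $E_0$ containing no eigenvalue. For small $\varepsilon$ we have $E\supset E_0$, and hence $\rho(E)\ge\rho(E_0)>0$. Theorem 2 proves (ii).

Finally, let $\Pi$ be the polynomial from (i), multiplied by that from (ii) when $n\ge3$. □

For the first group, $n$ iterations thus reduce the distance to $x^*$ by a factor of order $\varepsilon$ in long-run geometric mean. This factor is set by the *initial* distance and does not improve as the run proceeds. For the second group, even an arbitrarily good start does not make the asymptotic factor tend to zero.

## 4. Examples

The following examples use exact line search and the first group of methods. They can be checked by hand.

**One eigenvalue.** Let $A=I$, and let $\varphi\in(0,\pi/2)$ be the angle between $d_1$ and $-g_1$. Then

$$D(z)=\tfrac14(1+z)^2-z\sec^2\varphi,$$

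so $E$ has endpoints $(\sec\varphi\pm\tan\varphi)^2$. Formula (12) gives $\rho=\sin^2\varphi$, and $K=1$. This recovers Powell's example of slow convergence [8].

**The Crowder–Wolfe example [6].** Take

$$A=\operatorname{diag}(1/10,1,1),\qquad g_1=\frac{(1,-\sqrt5,0)^T}{\sqrt6},\qquad d_1=\frac{(-10\sqrt5,14,-3\sqrt6)^T}{4\sqrt{30}}.$$

Here $u_1=d_1$ and

$$\Delta(z)=\frac{(z-1/4)^2(z-8/5)}{4(z-1/10)(z-1)^2}.$$

Hence $E=[1/10,8/5]$ and $\rho=9/25$. Direct calculation gives $f_1=5/4$ and $f_2=9/20$, whose ratio is this value.

**Two intervals.** Let $A=\operatorname{diag}(1,\lambda)$ with $\lambda>1$, and take $g_1=(1,0)^T$ and $d_1=(-1,t)^T$ with $t\ne0$. Then

$$\Delta(z)=\frac14-\frac{\lambda t^2z}{(z-1)(z-\lambda)},\qquad E=[\xi,1]\cup[\lambda,\lambda/\xi],$$

where $\xi$ is the smaller zero of $z^2-(1+\lambda+4\lambda t^2)z+\lambda$. By (11), the logarithm of the rate is an elliptic integral already in the plane.

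## 5. Conclusion

Under (H1)–(H2), every convergent infinite run of the eight methods has an exact rate, determined by at most $m$ real intervals. Convergence is $m$-step superlinear when this set is empty and exactly linear otherwise. Under the hypotheses of Theorem 3, the linear case occurs, and the two groups depend very differently on the quality of the start.

For nonquadratic functions these statements are asymptotic, and they do not rank the methods far from a solution. Line search errors outside (H2), including persistent errors in the LMYCD methods, are not covered.
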